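\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\pr}{\mbox{pr}}
\newcommand{\var}{\mbox{var}}
\newcommand{\capa}{\mbox{cap}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ve}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{Separating trend from persistence in space-time extremes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tests for a trend in the frequency of extremes usually assume independence or weak dependence in time, and can mistake slow natural variability for a trend. We take as null hypothesis strict stationarity in time, with no mixing, ergodicity or moment condition.

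For a growing network with a known dependency graph of bounded degree, we construct a test, based on a common space-time threshold, that keeps its asymptotic level uniformly over this hypothesis. We give an explicit lower bound for its power against common local trends in the scedasis model with independent days. The bound is the exact maximin power among all tests when the network splits into cliques of the largest size and the dispersion index of the daily counts is an integer not exceeding that size. In that case arbitrary persistence costs no power if and only if the spatial range of the scedasis does not exceed an explicit level. By contrast, tests that standardize the location and scale of each station separately cannot detect log-linear trends, whatever the number of stations.

For a fixed network with arbitrary spatial dependence we find the limiting maximin power against any compact family of scedasis functions. A given function is undetectable exactly when it is log-linear in time with the same slope at all stations.
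\end{abstract}

\vspace{0.5cm} \noindent {\bf Key words}: Extreme precipitation; Long-term persistence; Maximin power; Peaks-over-threshold; Scedasis; Stationarity; Trend.

\section{Introduction}
Whether the slow changes seen in climate records are trends, or excursions of a persistent stationary process, is a long-standing dispute (cf.\ Cohn and Lins 2005). It matters for heavy rainfall. Ferreira, Friederichs, de Haan, Neves and Schlather (2017) estimated the frequency of high exceedances at 68 German stations over 84 years, and found an upward tendency overlaid by large fluctuations. They argued that a network, analysed with one threshold for all stations and days, can reveal signals that single series do not. We ask whether a network can tell trend from persistence when nothing is known about the persistence, and at what cost in power.

The scedasis model for the frequency of extremes is due to de Haan, Klein Tank and Neves (2015) and Einmahl, de Haan and Zhou (2016). Its space-time limit theory was completed by Einmahl, Ferreira, de Haan, Neves and Zhou (2022), for a fixed number of stations and independent days. B\"ucher and Jennessen (2024) allow serial dependence in a single series, under $\beta$-mixing and moment conditions. Robust versions of the Mann--Kendall test also need weak dependence (Romano and Tirlea 2024). Such conditions exclude variability on the time scale of the record, which is the explanation in dispute. Here the null hypothesis allows any stationary behaviour in time, and the law may change with the length of the record.

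The main results concern a growing network in which each station depends on a known, bounded set of neighbours. Theorem \ref{level_teo} gives a test that is asymptotically valid, uniformly over this null hypothesis. It uses the two homogeneity statistics of Ferreira et al.\ (2017), one for time and one for space, in a new role: together they bound the trend that a stationary process can imitate. Theorem \ref{power_teo} bounds its local power from below, and Theorem \ref{optimal_teo} shows that no test does better, under two further conditions on the network and the clustering of exceedances. The cost of persistence falls on the linear part of the trend only. It is zero up to a critical amount of spatial heterogeneity and positive beyond it.

Two more results explain the setting. If stations are standardized separately, log-linear trends cannot be detected at all (Proposition \ref{local_prop}), so the common threshold is more than a gain in efficiency. If spatial dependence is unrestricted, log-linear trends with a common slope are again undetectable, but in a fixed network every other specified trend can be detected (Theorem \ref{cap_teo}).

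Several ingredients come from elsewhere. Estimating a variance from the cross-section, to allow for arbitrary serial correlation, goes back to Arellano (1987) and Conley (1999). The resulting tests need a Lindeberg or moment condition, without which unobserved rare events can carry the mean, as in Bahadur and Savage (1956). For related impossibility results in a single series see Preinerstorfer and P\"otscher (2016). The new point here is that stationarity limits the effect of these rare events by a sharp and observable amount. Counting shifted windows to extract consequences of stationarity alone appears in Samorodnitsky and Shen (2013) and in the independence test of Harris (2020). The capacity in Section \ref{cap_sect} is an analogue of orbit capacity in topological dynamics (cf.\ Lindenstrauss and Weiss 2000), and the cumulant method for dependency graphs is that of Janson (1988). All proofs are in the Appendix.

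\section{Methodology}

\subsection{Theoretical framework}
Let $X_i(s_j)$ be the observation on day $i=1,\ldots,n$ at station $s_j$ $(j=1,\ldots,m)$. Put $N=nm$ and let $X_{N-l,N}$ be the $(l+1)$th largest of all observations. Ties are broken at random, so that exactly $l$ observations count as exceeding $X_{N-l,N}$. Let $k\to\infty$ and $k/n\to0$ as $n\to\infty$. Fix a level $\alpha\in(0,1/2)$, and write $z_\alpha=\Phi^{-1}(1-\alpha)$, with $\Phi$ and $\phi$ the standard normal distribution function and density.

Spatial dependence is described by a graph $G$ on $\{1,\ldots,m\}$. Write $j\simeq l$ if $j$ and $l$ are equal or adjacent. We call $G$ a dependency graph for random elements $Y_1,\ldots,Y_m$ if $(Y_j)_{j\in A}$ and $(Y_l)_{l\in B}$ are independent whenever no $j\in A$ and $l\in B$ satisfy $j\simeq l$. The complete graph imposes no restriction.

The \emph{null hypothesis} $\cS_n(G)$ is the set of laws of $n$ consecutive terms of a strictly stationary $\R^m$-valued sequence whose $m$ component series have dependency graph $G$. Nothing else is assumed. In particular the stations may have different distributions.

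For the alternatives, call $c$ a scedasis function if $c(t,s_j)$ is positive and continuous in $t\in[0,1]$ and $\sum_j\int_0^1c(t,s_j)\,dt=1$. Fix $\delta_n>0$ with $\delta_n\surd k\to0$. Let $\cQ_n(c)$ be the set of laws under which the days are independent and the distribution functions $F_{ij}$ of the $X_i(s_j)$ are continuous and satisfy
\begin{equation}\label{model}
\left|1-F_{ij}(x)-c\left(\tfrac in,s_j\right)\{1-F_Z(x)\}\right|\le\delta_n\,c\left(\tfrac in,s_j\right)\{1-F_Z(x)\},\qquad x\ge U_Z(n/k).
\end{equation}
Here $F_Z$ is any continuous distribution function, possibly depending on $n$, and $U_Z=\{1/(1-F_Z)\}^\leftarrow$. This is the usual scedasis condition with a second-order rate. The positive results below need no domain of attraction condition. The laws used in the negative results have generalized Pareto tails with any prescribed index $\gamma\in\R$.

\subsection{Statistical test for trend}\label{test_sect}
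In this section and the next, $m=m_n\to\infty$ and the graph $G=G_n$ is known. Its degrees are at most $d$ and its cliques have at most $\omega$ vertices, with $d$ and $\omega$ fixed. This covers stations on a grid that are independent beyond a given distance. It also covers, with $\omega=1$, independent regions each represented by its daily maximum. Choose $\ve=\ve_n\to0$ with $\ve^{10}\min(m,k)\ge1$.

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2[0,1]$, and let $e(t)=t-1/2$. Fix a Lipschitz weight function $w$ with $\int w=0$ and $\|w\|=1$. Put $\kappa=\langle w,e\rangle$ and $w_i=w(i/n)-n^{-1}\sum_{l=1}^nw(l/n)$. For a threshold $u$ common to all stations, let
\[
\hat C_j(t)=\frac1k\sum_{i\le nt}1_{\{X_i(s_j)>u\}},\qquad
D_j=\frac1{\surd k}\sum_{i=1}^nw_i1_{\{X_i(s_j)>u\}}.
\]
The trend statistic and two measures of its variability are
\[
D=\sum_jD_j,\qquad S^2=\sum_j\sum_{l\simeq j}D_jD_l,\qquad V^2=\sum_jD_j^2 .
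\]
Inhomogeneity in time and in space are measured by
\[
T_j=\surd k\max_{i\le n}\left|\hat C_j\left(\tfrac in\right)-\tfrac in\hat C_j(1)\right|,\quad T=\max_jT_j,\quad
R=\surd k\Big\{\max_j\hat C_j(1)-\min_j\hat C_j(1)\Big\}.
\]
Finally, with $x_\alpha=\log(1/\alpha)$, define the critical value
\begin{equation}\label{crit}
z(s,\rho)=\max_{0\le x<x_\alpha}\left\{\rho x-s\,\Phi^{-1}(\alpha e^{x})\right\}\qquad(s>0,\ \rho\ge0).
\end{equation}
This function is continuous, and non-decreasing in $\rho$.

The test $\psi_n^w$ rejects if the following holds at every threshold $u=X_{N-l,N}$ with $(1-2\ve)k\le l\le(1-\ve)k$: we have $\max_j\hat C_j(1)\le\ve^4$, and at least one of
\begin{align}
&D>z(S,\omega|\kappa|R),\quad T\le\ve,\quad R+V^2\le\ve^{-1/2},\quad S^2\ge1/2;\tag{A}\\
&\ve D>T+R+V.\tag{B}
\end{align}
Rule (A) is the main one. Rule (B) deals with very large trends.

\begin{theorem}\label{level_teo}
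Under the conditions of this section,
\[
\limsup_{n\to\infty}\ \sup_{P\in\cS_n(G)}E_P(\psi_n^w)\le\alpha .
\]
\end{theorem}

The idea behind \eqref{crit} is as follows. The exceedance rate of a stationary series may rise steadily for a long time, but it has to come down again, and a fall within the record shows in $T$. The size of the falls is limited by the range of rates in the network, and with a common threshold this range is observed as $R$. If $x$ falls are expected in the whole network, the chance of seeing none is $e^{-x}$, and the rise that they balance adds at most $\omega|\kappa|Rx$ to $D$. The critical value guards against the worst $x$.

\subsection{Power and optimality}\label{power_sect}
Let $h$ be Lipschitz with $\int h=0$, and let $r>0$ and $\sigma\ge1$. Consider the local trends
\begin{equation}\label{local}
c(t,s_j)=a_j\left\{1+\frac{h(t)}{\surd k}\right\},\qquad a_j>0,\quad\sum_ja_j=1,\quad\surd k\Big(\max_ja_j-\min_ja_j\Big)\le r.
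\end{equation}
Let $\cQ_n(h,r,\sigma)$ consist of the laws in $\cQ_n(c)$, for some $c$ as in \eqref{local}, with two further properties. The observations of each day have dependency graph $G$. On each day the dispersion index, that is, variance over mean, of the number of stations exceeding $U_Z(n/k)$ is within $\ve$ of $\sigma^2$. Independent stations give $\sigma=1$. Define
\begin{equation}\label{beta}
\beta(h,r,\sigma)=\min_{|x|<x_\alpha}\Phi\left\{\frac{\|h-\omega rx\,e\|}{\sigma}+\Phi^{-1}\big(\alpha e^{|x|}\big)\right\}.
\end{equation}

\begin{theorem}\label{power_teo}
Assume the conditions of Section \ref{test_sect}.

(a) For every weight function $w$,
\begin{equation}\label{powerw}
\liminf_{n\to\infty}\ \inf_{Q\in\cQ_n(h,r,\sigma)}E_Q(\psi_n^w)\ge\Phi\left\{\frac{\langle w,h\rangle-z(\sigma,\omega|\kappa|r)}{\sigma}\right\}.
\end{equation}
There is a $w$, depending on $(h,r,\sigma)$, for which the right-hand side equals $\beta(h,r,\sigma)$.

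(b) Suppose $\langle w,h\rangle>0$ and $\min h>-1$. If $\lambda_n\to\infty$ and $\lambda_n\le\surd k$, the power of $\psi_n^w$ tends to one uniformly over $\cQ_n(\lambda_nh,r,\sigma)$.
\end{theorem}

\begin{theorem}\label{optimal_teo}
Suppose in addition that the stations can be partitioned into cliques of size $\omega$, and that $\sigma^2\in\{1,\ldots,\omega\}$. Let $\psi_n$ be any tests, possibly randomized and based on all $N$ observations, with $\limsup_n\sup_{P\in\cS_n(G)}E_P(\psi_n)\le\alpha$. Then
\[
\limsup_{n\to\infty}\ \inf_{Q\in\cQ_n(h,r,\sigma)}E_Q(\psi_n)\le\beta(h,r,\sigma).
\]
\end{theorem}

Under these conditions, which include independent stations, \eqref{beta} is therefore the maximin power. Compare it with $\Phi(\|h\|/\sigma-z_\alpha)$, the limiting power of the ordinary test $D>z_\alpha S$ with $w=h/\|h\|$, which is calibrated for independent days. This is the value at $x=0$ in \eqref{beta}. The expression in braces is convex in $x$, so its one-sided derivatives at zero show that, for $h\ne0$,
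\begin{equation}\label{noloss}
\beta(h,r,\sigma)=\Phi\left(\frac{\|h\|}\sigma-z_\alpha\right)\quad\Longleftrightarrow\quad
\frac{\omega r}{\sigma}\,\frac{|\langle h,e\rangle|}{\|h\|}\le\frac{\alpha}{\phi(z_\alpha)} .
\end{equation}
When the inequality holds, protection against every stationary process is free. When it fails, no test with the power of the ordinary test keeps its level. Trends orthogonal to $e$ never lose power. As $r\to\infty$, $\beta$ tends to $\Phi(\|h_\perp\|/\sigma-z_\alpha)$, where $h_\perp$ is $h$ with its linear component removed.

\subsection{Station-wise thresholds}
Call a test \emph{station-wise} if it is unchanged when each of the $m$ series undergoes its own increasing affine transformation. This includes all tests based on ranks within stations, such as regional Mann--Kendall tests and tests with a separate empirical quantile as threshold at each station. With $W_{ij}$ independent standard Pareto variables, consider
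\begin{equation}\label{pareto}
X_i(s_j)=\frac{\{c(i/n,s_j)W_{ij}\}^\gamma-1}{\gamma},
\end{equation}
read as a logarithm if $\gamma=0$. This law belongs to $\cQ_n(c)$ as soon as $\max c\le n/k$.

\begin{proposition}\label{local_prop}
Let $n$, $m$ and $G$ be arbitrary, and let $c(t,s_j)=a_je^{b_jt}$. The power of a station-wise test against \eqref{pareto} is at most its size over $\cS_n(G)$.
\end{proposition}

Take for instance equal $a_j$ and a fixed common slope $b>0$, and let $m\to\infty$. Every station-wise test of level $\alpha$ has power at most $\alpha$. By Theorem \ref{power_teo}(b) with $w=e/\|e\|$, the test with a common threshold has power tending to one.

\subsection{Arbitrary spatial dependence}\label{cap_sect}
Now let $m$ be fixed and $G$ complete, so that the null hypothesis contains every stationary multivariate series. Let $\cC$ be a non-empty set of scedasis functions, compact in the supremum norm.

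Think of $(\zeta,c)\in\R\times\cC$ as the pattern $c$ placed on the time window $(\zeta,\zeta+1)$. Say that $(\zeta,c)$ and $(\zeta',c')$ \emph{agree} if $c(t-\zeta,s_j)/c'(t-\zeta',s_j)$ takes one value for all $j$ and all $t$ in the overlap of the windows. Patterns on disjoint windows always agree. A \emph{chain} is a compact subset of $\R\times\cC$ whose elements agree pairwise. Its \emph{length} is the Lebesgue measure of its projection on $\R$. Let $\ell(B)$ be the supremum of the lengths of chains in $[0,B]\times\cC$. Since $\ell$ is monotone and subadditive, the capacity
\[
\capa(\cC)=\lim_{B\to\infty}\ell(B)/B\in[0,1]
\]
exists. It is the largest fraction of time during which a sliding window can show a pattern from $\cC$.

\begin{theorem}\label{cap_teo}
Let $m$ be fixed and $G$ complete. With the supremum taken over all tests, possibly randomized, of size at most $\alpha$ over $\cS_n(G)$,
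\[
\lim_{n\to\infty}\ \sup_{\psi}\ \inf_{c\in\cC}\ \inf_{Q\in\cQ_n(c)}E_Q(\psi)=\min\left\{1,\frac{\alpha}{\capa(\cC)}\right\},
\]
where $\alpha/0=\infty$. For $\cC=\{c\}$ the limit is $\alpha$ if $c(t,s_j)=a_je^{bt}$ for some $a_1,\ldots,a_m$ and $b$, and it is $1$ otherwise.
\end{theorem}

\begin{remark}
The stationary laws in Theorems \ref{optimal_teo} and \ref{cap_teo} and in Proposition \ref{local_prop} are driven by periodic rates with uniformly distributed phases. Redrawing each phase on each day with a sufficiently small probability changes the law of the record arbitrarily little, and makes the sequence geometrically $\beta$-mixing. Assuming mixing, without a bound on its rate that is uniform in $n$, therefore changes none of these results.
\end{remark}

\section{Consequences for data analysis}
The critical value is easy to compute. We have $z(s,\rho)=s\,z(1,\rho/s)$, and $z(1,\rho)=z_\alpha$ for $\rho\le\alpha/\phi(z_\alpha)$. Beyond this point it is given parametrically by
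\[
\rho=\frac{1-\Phi(y)}{\phi(y)},\qquad z(1,\rho)=y+\rho\log\frac{1-\Phi(y)}\alpha\qquad(y<z_\alpha).
\]
Table \ref{crit_tb} lists some values.

\begin{table}[ht]
\caption{Critical values for $\alpha=0.05$}\label{crit_tb}
\centering
\begin{tabular}{c|cccccc}
$y$ & 1.645 & 1 & 0.5 & 0 & $-0.5$ & $-1$\\ \hline
$\rho$ & 0.48 & 0.66 & 0.88 & 1.25 & 1.96 & 3.48\\
$z(1,\rho)$ & 1.64 & 1.76 & 2.09 & 2.89 & 4.66 & 8.82
\end{tabular}
\end{table}

For a linear trend at the 5\% level, \eqref{noloss} says that no power is lost when the expected numbers of exceedances at the stations differ by at most about $1.68\,(\sigma/\omega)\surd k$. For independent stations and $k=3000$ this is about 92 exceedances. The results are asymptotic, and we have not studied the choice of $\ve$ in finite samples.

In a small region such as North-West Germany, slow variability may affect all stations at once, and Section \ref{cap_sect} is the relevant setting. There the log-linear trend of de Haan, Klein Tank and Neves (2015) cannot be told from stationarity. A trend of any other shape can, if its shape and timing are specified in advance.

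The capacity measures how precise the timing must be. Fix $b>0$ and the $a_j$, and let $\cC$ consist of the functions proportional to $a_j\exp\{b(t-t_0)_+\}$, with onset $t_0$ in a closed subinterval of $(0,1)$ of length $\Delta$. Two overlapping patterns agree only if their onsets coincide in absolute time. The starting points of a chain thus form groups of diameter at most $\Delta$, separated by gaps of at least one, and $\capa(\cC)=\Delta/(1+\Delta)$. At the 5\% level the maximin power tends to one if and only if $\Delta\le1/19$. For a record of 84 years, the onset has to be predicted within an interval of 4.4 years.

\section*{Appendix}
\setcounter{proposition}{0}
\renewcommand{\theproposition}{A.\arabic{proposition}}

Constants $C$ depend only on $d$, $w$ and, under alternatives, on $h$, $r$ and $\sigma$. If $G$ is a dependency graph for variables $Y_j$, or for the indicators of events $A_j$, then
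\begin{equation}\label{cheb}
\var\Big(\sum_jY_j\Big)\le(d+1)\sum_jE(Y_j^2),\qquad
\pr(\text{no }A_j\text{ occurs})\le\frac{d+1}{\sum_j\pr(A_j)} .
\end{equation}
The second bound follows from the first by Chebyshev's inequality. Let $\kappa_n=n^{-2}\sum_iiw_i=\kappa+O(1/n)$.

The first proposition is the only place where stationarity enters the proof of Theorem \ref{level_teo}.

\begin{proposition}\label{flux_prop}
Let $(\xi_i)_{i\in\Z}$ be a bounded stationary sequence, $\tau\ge0$, $2/n\le\eta\le1/2$, and $I$ a compact interval of length $|I|$. For $a\in\Z$ put $N_a=\sum_{i=1}^n\xi_{a+i}$ and $B_a=\sum_{i=1}^nw_i\xi_{a+i}$. Call $a$ flat if $|\sum_{i=1}^l(\xi_{a+i}-N_a/n)|\le\tau$ for $l=1,\ldots,n$. Then
\[
\left|E\left(B_01_{\{0\text{ is flat}\}}\right)\right|\le\left(\frac{|\kappa_n|\,|I|}{1-\eta}+\frac{C\tau}\eta\right)\pr(0\text{ is not flat})+C\tau\,\pr(N_0\notin I).
\]
\end{proposition}

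\begin{proof}
Let $\bar w_l=w_1+\cdots+w_l$ and $\Psi_a=-n^{-1}\sum_{l=1}^n\bar w_l\xi_{a+l}$. Since $\bar w_n=0$ and $\sum_l\bar w_l=-n^2\kappa_n$,
\[
B_a=n(\Psi_{a+1}-\Psi_a),\qquad\Psi_a-\kappa_nN_a=-\frac1n\sum_{l=1}^n\bar w_l\Big(\xi_{a+l}-\frac{N_a}n\Big).
\]
The $w_i$ are bounded, have bounded total variation and sum to zero. If $a$ is flat, summation by parts therefore gives $|B_a|\le C\tau$, and shows that $\Psi_a$ and $\Psi_{a+1}$ lie within $C\tau$ of $\kappa_nN_a$.

Let $J$ be the closed $C\tau$-neighbourhood of $\kappa_nI$, let $f$ be the projection of $\R$ onto $J$, and put $B_a'=n\{f(\Psi_{a+1})-f(\Psi_a)\}$. Then $|B_a'|\le|B_a|$ for all $a$, and $B_a'=B_a$ if $a$ is flat and $N_a\in I$. By stationarity $E(B_0')=0$. Hence
\begin{equation}\label{swap}
\left|E\left(B_01_{\{0\text{ is flat}\}}\right)\right|\le\left|E\left(B_0'1_{\{0\text{ is not flat}\}}\right)\right|+C\tau\,\pr(N_0\notin I).
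\end{equation}

Split the non-flat indices in $\{1,\ldots,M\}$ into maximal runs. The sum of $B'$ over any run telescopes, and is at most $n|J|$ in absolute value. All runs but at most two have the form $\{a+1,\ldots,b-1\}$ with $a$ and $b$ flat. If such a run has at least $(1-\eta)n$ elements, it contributes at most $|J|/(1-\eta)$ per element.

Otherwise the windows of $a$ and $b$ have $L\ge\eta n/2$ terms in common. The sum of these terms is within $\tau$ of both $LN_a/n$ and $LN_b/n$, so $|N_a-N_b|\le4\tau/\eta$. It follows that
\[
\Big|\sum_{i=a+1}^l\Big(\xi_i-\frac{N_a}n\Big)\Big|\le2\tau+\frac{4\tau}\eta\qquad(a\le l\le b+n).
\]
Summation by parts now gives $|B_p'|\le|B_p|\le C\tau/\eta$ for $a<p<b$. Altogether,
\[
\Big|\sum_{a=1}^MB_a'1_{\{a\text{ is not flat}\}}\Big|\le\left(\frac{|J|}{1-\eta}+\frac{C\tau}\eta\right)\sum_{a=1}^M1_{\{a\text{ is not flat}\}}+2n|J| .
\]
Take expectations, divide by $M$, let $M\to\infty$ and use \eqref{swap}.
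\end{proof}

\begin{proposition}\label{poisson_prop}
For each $n$ let $G$, as in Section \ref{test_sect}, be a dependency graph for pairs $(Y_j,I_j)$ with $I_j\in\{0,1\}$. Suppose that $|Y_j|\le C\ve$, $\sum_jE(Y_j^2)\le C\ve^{-1/2}$ and $s^2=\var(\sum_jY_j)\ge1/4$. Suppose also that $\max_jE(I_j)\to0$ and $\sum_jE(I_j)\to\Lambda<\infty$. Then, for $y\in[-\infty,\infty)$,
\[
\limsup_{n\to\infty}\pr\Big\{\sum_jI_j=0,\ \sum_j(Y_j-EY_j)>sy\Big\}\le e^{-\Lambda/\omega}\{1-\Phi(y)\}.
\]
\end{proposition}

\begin{proof}
Put $I_j'=I_j\prod_{l\simeq j,\,l<j}(1-I_l)$. The pairs $(Y_j,I_j')$ have the dependency graph $G'$ that joins vertices at distance at most three in $G$. Its degrees are bounded. Let $\vartheta$ be the sum of $E(I_j)E(I_l)$ over pairs that are equal or adjacent in $G'$. Then $\vartheta\to0$.

The smallest vertex of each $G$-connected component of $\{j:I_j=1\}$ has $I_j'=1$. A component with more than $\omega$ vertices is not a clique. Each of its vertices is then equal or adjacent to a member of some pair $j,l$ at distance two with $I_jI_l=1$, and for such a pair $I_j$ and $I_l$ are independent. Hence $\sum_jE(I_j)\le\omega\sum_jE(I_j')+C\vartheta$. Passing to a subsequence, we may assume $\sum_jE(I_j')\to x\ge\Lambda/\omega$.

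A joint cumulant of order $p$ of $\sum_jY_j$ and $\sum_jI_j'$ is a sum of joint cumulants of $p$ single terms. These vanish unless the indices form a connected set in $G'$, and each index occurs in boundedly many such tuples. Each term is a fixed linear combination of products of moments. We distinguish three cases.

For $\sum_jY_j$ alone and $p\ge3$, H\"older's inequality bounds the cumulant by a multiple of $\sum_jE|Y_j|^p=O(\ve^{p-5/2})$. In a mixed cumulant, every product is $O\{\ve E(I_j)\}$ for some index $j$ of the tuple, so the cumulant is $O(\ve)$. For $\sum_jI_j'$ alone, the constant tuples contribute $x+o(1)$. Any other connected tuple contains distinct $j,l$ adjacent in $G'$, and each of its products is at most $E(I_j'I_l')$ or $E(I_j')E(I_l')$. Since $I_j'I_l'=0$ when $j$ and $l$ are adjacent in $G$, both are at most $E(I_j)E(I_l)$. These tuples contribute $O(\vartheta)$.

By the method of moments, $\sum_j(Y_j-EY_j)/s$ and $\sum_jI_j'$ converge jointly to independent standard normal and Poisson$(x)$ variables. As $\sum_jI_j=0$ implies $\sum_jI_j'=0$, the result follows.
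\end{proof}

\begin{proof}[Proof of Theorem \ref{level_teo}]
Take any sequence of laws from $\cS_n(G)$. The test depends only on the pooled ranks. Adding independent uniform noise to the observations preserves $\cS_n(G)$, and reproduces random tie-breaking as the noise shrinks. So we may assume that the observations have a joint density.

\emph{Step 1: a deterministic threshold.} Let $K(u)=\sum_j\min\{\hat C_j(1),\ve^4\}$, computed at threshold $u$. Its mean decreases continuously from $m\ve^4\ge1$ to $0$. Choose $u_n$ with $EK(u_n)=1-3\ve/2$. By \eqref{cheb}, $\var\,K(u_n)\le(d+1)\ve^4$, so $|K(u_n)-1+3\ve/2|<\ve/4$ with probability tending to one.

Suppose that this holds and that the test rejects. With $l_0=\lfloor(1-\ve)k\rfloor$ we have $K(X_{N-l_0,N})=l_0/k>K(u_n)$ for large $n$. Thus $u_n>X_{N-l_0,N}$ and the truncation is inactive at $u_n$. The number of exceedances of $u_n$ is then $kK(u_n)$, which is one of the values of $l$ used by the test. Hence (A) or (B) holds at $u_n$. From now on all statistics are computed at $u_n$.

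\emph{Step 2: deterministic lower bounds for $R$ and $T$.} Put $\nu_j=\surd k\,\hat C_j(1)$ and fix $L\ge1$. For $m\ge2L$ define
\begin{gather*}
\nu^-=\min\Big\{y:\sum_j\pr(\nu_j\le y)\ge L\Big\},\qquad
\nu^+=\max\Big\{y:\sum_j\pr(\nu_j\ge y)\ge L\Big\},\\
\tau_n=\max\Big\{y:\sum_j\pr(T_j\ge y)\ge L\Big\}.
\end{gather*}
All these variables take finitely many values. So the sums over $j$ of $\pr(\nu_j<\nu^-)$, of $\pr(\nu_j>\nu^+)$ and of $\pr(T_j>\tau_n)$ are each less than $L$. In particular $\rho_n=\nu^+-\nu^-\ge0$. By \eqref{cheb}, the event $\Omega=\{R\ge\rho_n,\ T\ge\tau_n\}$ has probability at least $1-3(d+1)/L$. Since $L$ is arbitrary, it suffices to work on $\Omega$.

Below, Proposition \ref{flux_prop} is applied with $\xi_i=1_{\{X_i(s_j)>u_n\}}/\surd k$ and $I=[\nu^-,\nu^+]$. Then $B_0=D_j$, $N_0=\nu_j$, and $0$ is flat if and only if $T_j\le\tau$. Note also that $|D_j|\le CT_j$.

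\emph{Step 3: rule (B).} Let $Y_j=D_j1_{\{T_j\le\tau_n\}}$ and $v^2=\sum_jE(Y_j^2)$. Proposition \ref{flux_prop} with $\tau=\tau_n$ and $\eta=1/2$ gives $|\sum_jEY_j|\le CL(\rho_n+\tau_n)$. The number of $j$ with $T_j>\tau_n$ has mean less than $L$, so $|D-\sum_jY_j|\le O_P(1)T$. By \eqref{cheb},
\[
\sum_j(Y_j-EY_j)=O_P(v),\qquad\sum_jY_j^2=v^2+O_P(\tau_nv).
\]
As $\sum_jY_j^2\le V^2$, the second relation gives $v\le V+O_P(\tau_n)$. Hence $|D|\le O_P(1)(T+R+V)$ on $\Omega$. The probability that $\Omega$ and (B) both hold tends to zero.

\emph{Step 4: rule (A).} Let $\Omega_A$ be the event that $\Omega$ and (A) hold. Consider a subsequence along which $\pr(\Omega_A)$ has a positive limit. We show that this limit is at most $\alpha$. Now let
\[
Y_j=D_j1_{\{T_j\le\ve\}},\qquad v^2=\sum_jE(Y_j^2),\qquad\pi_j=\pr(T_j>\ve).
\]
Then $|Y_j|\le C\ve$, and $Y_j=D_j$ for all $j$ on $\Omega_A$. Since $\pr(\Omega_A)$ stays away from zero, we have $\rho_n\le\ve^{-1/2}$, and $\sum_j\pi_j=O(1)$ by \eqref{cheb}. For the same reason $v^2\le2\ve^{-1/2}$ eventually, because $\sum_jY_j^2=v^2+O_P(\ve v)$.

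Put $I_j=1_{\{T_j>\ve\}}$ if $\pi_j\le\ve^{1/2}$, and $I_j=0$ otherwise. Let $x_n=\sum_jE(I_j)/\omega$, and pass to a subsequence with $x_n\to x$. For the stations with $\pi_j\le\ve^{1/2}$ apply Proposition \ref{flux_prop} with $\tau=\ve$ and $\eta=\ve^{3/4}$. For the remaining $O(\ve^{-1/2})$ stations use $|Y_j|\le C\ve$. As $\rho_n\eta\to0$ and $\rho_n/n\to0$, we obtain
\begin{equation}\label{bias}
\sum_j|EY_j|\le\omega|\kappa|\rho_nx_n+o(1).
\end{equation}

Let $s^2=\var(\sum_jY_j)$ and $\tilde S^2=\sum_j\sum_{l\simeq j}Y_jY_l$. Then $|E(\tilde S^2)-s^2|\le C\ve\sum_j|EY_j|\to0$ and $\var(\tilde S^2)\le C\ve^2v^2\to0$. On $\Omega_A$ we have $\tilde S^2=S^2\ge1/2$. Thus $s^2\ge1/4$ eventually, $\tilde S^2/s^2\to1$ in probability, and Proposition \ref{poisson_prop} applies with $\Lambda=\omega x$.

On $\Omega_A$ all $I_j$ vanish. If $x\ge x_\alpha$, this gives $\lim\pr(\Omega_A)\le e^{-x}\le\alpha$. If $x<x_\alpha$, insert $x_n$ in \eqref{crit}. On $\Omega_A$,
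\[
\sum_jY_j=D>\omega|\kappa|\rho_nx_n-S\,\Phi^{-1}(\alpha e^{x_n}),
\]
and by \eqref{bias} this implies $\sum_j(Y_j-EY_j)/s>-\Phi^{-1}(\alpha e^x)+o_P(1)$. Proposition \ref{poisson_prop} gives $\lim\pr(\Omega_A)\le e^{-x}\alpha e^x=\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{power_teo}]
Take any sequence of laws from $\cQ_n(\lambda_nh,r,\sigma)$, with $\lambda_n=1$ for part (a). Note that $\max_ja_j\le1/m+r/\surd k\le(1+r)\ve^5$. Put $p_{ij}=(k/n)c(i/n,s_j)$ and, for $|v-1|\le4\ve$,
\begin{gather*}
\xi_{ij}(v)=1_{\{1-F_{ij}(X_i(s_j))\le vp_{ij}\}},\\
M_j(l,v)=\frac1{\surd k}\sum_{i\le l}\Big\{\frac{\xi_{ij}(v)}v-p_{ij}\Big\},\qquad
\bar D_j(v)=\frac1{\surd k}\sum_{i=1}^nw_i\Big\{\frac{\xi_{ij}(v)}v-p_{ij}\Big\}.
\end{gather*}
Both processes are martingales as $v$ decreases, and $\sup_v|M_j(l,v)|$ is a submartingale in $l$. Two applications of Doob's inequality give $E\sup_{l,v}M_j(l,v)^4\le C(a_j^2+a_j/k)$. The sum over $j$ is $O(\ve^5)$, so
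\begin{equation}\label{max4}
\max_j\sup_{l,v}|M_j(l,v)|=o_P(\ve).
\end{equation}
Doob's inequality also gives $E\sup_v\{\bar D_j(v)-\bar D_j(1)\}^2\le C\ve a_j$. Colour $G$ with $d+1$ colours. Stations of one colour are independent, so their sum is again a martingale and obeys the corresponding bound. Therefore
\begin{equation}\label{equi}
\sup_v\Big|\sum_j\{\bar D_j(v)-\bar D_j(1)\}\Big|+\sup_v\sum_j\{\bar D_j(v)-\bar D_j(1)\}^2=o_P(1).
\end{equation}
The same holds with $M_j(n,\cdot)$ in place of $\bar D_j$.

In particular $\sum_{i,j}\xi_{ij}(v)=vk+O_P(\surd k)$ uniformly in $v$. As $\ve\surd k\to\infty$, it follows from \eqref{model} that, with probability tending to one, every threshold $u$ used by the test exceeds $U_Z(n/k)$ and has $v=(n/k)\{1-F_Z(u)\}\in[1-3\ve,1]$. Its exceedance indicators lie between $\xi_{ij}(v-2\delta_n)$ and $\xi_{ij}(v+2\delta_n)$, however ties are broken. Let
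\[
\Delta_j=\frac1{\surd k}\sum_i\{\xi_{ij}(v+2\delta_n)-\xi_{ij}(v-2\delta_n)\}.
\]
By \eqref{max4}, \eqref{equi} and $\delta_n\surd k\to0$, we have $\max_j\Delta_j=o_P(\ve)$ and $\sum_j\Delta_j=o_P(1)$, uniformly in $v$. Computing the means from \eqref{local}, we find that, uniformly over the thresholds,
\begin{gather*}
\max_j\hat C_j(1)=O_P(\ve^5),\qquad T\le C\lambda_n\ve^5+o_P(\ve),\qquad R\le r+o_P(1),\\
D=\lambda_n\{\langle w,h\rangle+o(1)\}+\sum_j\bar D_j(1)+o_P(1),\\
\sum_j\{D_j-\bar D_j(1)\}^2\le C\lambda_n^2\ve^5+o_P(1).
\end{gather*}
Moreover $\sum_j\bar D_j(1)$ and $\sum_j\bar D_j(1)^2$ are $O_P(1)$.

Suppose first that $\lambda_n\le\ve^{-3/2}$. On each day, $\sum_j\xi_{ij}(1)$ differs from the number of exceedances of $U_Z(n/k)$ by a variable of variance $O(\delta_nk/n)$, by \eqref{cheb}. The condition on the dispersion index thus gives $\var\{\sum_j\bar D_j(1)\}\to\sigma^2$. Since the degrees are bounded, $E\{\sum_j\xi_{ij}(1)\}^4\le Ck/n$. By Lyapunov's theorem over days, $\sum_j\bar D_j(1)$ is asymptotically $N(0,\sigma^2)$. The sum $\sum_j\sum_{l\simeq j}\bar D_j(1)\bar D_l(1)$ has mean $\sigma^2+o(1)$ and variance at most $C\sum_jE\bar D_j(1)^4\to0$. Hence $S^2\to\sigma^2$ in probability, uniformly over the thresholds, and the last three conditions of (A) hold with probability tending to one. For $\lambda_n=1$, continuity and monotonicity of $z$ give \eqref{powerw}. For $\lambda_n\to\infty$ and $\langle w,h\rangle>0$, all of (A) holds with probability tending to one.

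If instead $\lambda_n>\ve^{-3/2}$, then $T+R+V=O_P(1+\lambda_n\ve^{5/2})=o_P(\ve\lambda_n)$, and (B) holds with probability tending to one. Arguing along subsequences proves (b).

It remains to choose $w$. Let $q(x)=\Phi^{-1}(\alpha e^{|x|})$. This function is convex, because $\log\Phi$ is increasing and concave, and it tends to infinity as $|x|\to x_\alpha$. The argument of $\Phi$ in \eqref{powerw} equals
\begin{equation}\label{saddle}
\min_{|x|<x_\alpha}\left\{\langle w,h-\omega rxe\rangle/\sigma+q(x)\right\}.
\end{equation}
Let $x^*$ attain the minimum in \eqref{beta}. By the first-order condition, there is a subgradient $w_0$ at $h-\omega rx^*e$ of the norm on the span of $h$ and $e$ such that $x^*$ also attains the minimum in \eqref{saddle} for $w=w_0$. We have $\|w_0\|\le1$ and $\langle w_0,h-\omega rx^*e\rangle=\|h-\omega rx^*e\|$. If $\|w_0\|<1$, add to $w_0$ a polynomial orthogonal to $1$, $e$ and $h$ to make the norm one. This leaves \eqref{saddle} unchanged, and the resulting $w$ attains $\beta(h,r,\sigma)$.
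\end{proof}

\begin{proof}[Proof of Theorem \ref{optimal_teo}]
Number the cliques of the partition $g=1,\ldots,M$, with $M=m/\omega$. Let $H$ be the generalized Pareto distribution function with index $\gamma$ and left endpoint $0$. Given small numbers $p_{ig}$, generate data as follows. Independently over days and cliques, clique $g$ has a storm on day $i$ with probability $\omega p_{ig}/\sigma^2$. A storm selects $\sigma^2$ of the $\omega$ stations at random and gives them one common value drawn from $H$. All other values are independent and uniform on $(-1,0)$. Each station of clique $g$ then exceeds $y\ge0$ with probability $p_{ig}\{1-H(y)\}$.

Fix $x\in(0,x_\alpha)$ and $\theta>1$. Put
\[
\mu=\frac{\omega rx}{\theta\surd k},\qquad B=\frac Mx,\qquad f(t)=\frac r{\surd k}\,\frac{e^{\mu t}}{e^{\mu B}-1}\quad(0\le t<B),
\]
and extend $f$ with period $B$. The range of $f$ has length $r/\surd k$, and its mean is $r/(\mu B\surd k)=\theta/m$. In particular $\sup f=O(\ve^5)$. Let $\zeta_1,\ldots,\zeta_M$ be independent and uniform on $[0,B)$, and take $p_{ig}=(k/n)f(\zeta_g+i/n)$ for $i\in\Z$. The resulting sequence is stationary and the cliques are independent, so the law of the record belongs to $\cS_n(G)$. Let $P_\zeta$ be its conditional law given $\zeta=(\zeta_g)$.

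The event $\Gamma=\{\max_g\zeta_g<B-1\}$ has probability $(1-x/M)^M\to e^{-x}$. Hence
\begin{equation}\label{condlevel}
\limsup_{n\to\infty}E\{E_{P_\zeta}(\psi_n)\mid\Gamma\}\le\alpha e^x .
\end{equation}
On $\Gamma$ we have $p_{ig}=(k/n)f_g\exp\{\mu(i/n-1/2)\}$ for $1\le i\le n$, where $f_g=f(\zeta_g+1/2)$. Given $\Gamma$, the $f_g$ are independent with mean $\{B\theta/m+O(\sup f)\}/(B-1)$. Since $m/B=\omega x$, the sum $A=\omega\sum_gf_g$ has conditional mean $\theta+o(1)$ and conditional variance $O(\sup f)$. So $A\to\theta$ in probability.

Let $Q_\zeta$ be the law generated by $p_{ig}'=(k/n)f_g\{1+h(i/n)/\surd k\}$. For large $n$ it belongs to $\cQ_n(h,r,\sigma)$ whenever $1<A<2\theta$. Indeed, take $a_j=f_g/A$ for $j$ in clique $g$, and $1-F_Z(y)=(kA/n)\{1-H(y)\}$ for $y\ge0$. Then $U_Z(n/k)>0$, \eqref{model} holds without error, \eqref{local} holds, and the dispersion index is $\sigma^2+O(\sup f)$.

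The likelihood ratio of $Q_\zeta$ to $P_\zeta$ involves only the storm indicators $\chi_{ig}$. With $\pi_{ig}$ and $\pi_{ig}'$ the storm probabilities under the two laws, it equals
\[
\prod_{i,g}(1+Y_{ig}),\qquad Y_{ig}=\frac{(\pi_{ig}'-\pi_{ig})(\chi_{ig}-\pi_{ig})}{\pi_{ig}(1-\pi_{ig})}.
\]
On $\Gamma$ we have $\pi_{ig}'/\pi_{ig}-1=(h-\omega rxe/\theta)(i/n)/\surd k+O(1/k)$. Under $P_\zeta$ the $Y_{ig}$ are therefore independent, centred and uniformly $O(k^{-1/2})$, and
\[
\sum_{i,g}E(Y_{ig}^2)=\frac A{\sigma^2}\left\{\|h-\omega rxe/\theta\|^2+o(1)\right\}.
\]
This tends in probability to $b_\theta^2$, where $b_\theta=\theta^{1/2}\|h-\omega rxe/\theta\|/\sigma$.

Consider the experiment in which $\zeta$, drawn from its law given $\Gamma$, is observed along with the data. By Lindeberg's theorem and a Taylor expansion, its log likelihood ratio is asymptotically $N(-b_\theta^2/2,b_\theta^2)$ under $P_\zeta$. The Neyman--Pearson lemma, Le Cam's third lemma and \eqref{condlevel} yield
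\[
\limsup_{n\to\infty}E\{E_{Q_\zeta}(\psi_n)\mid\Gamma\}\le\Phi\{b_\theta+\Phi^{-1}(\alpha e^x)\}.
\]
Since $Q_\zeta\in\cQ_n(h,r,\sigma)$ with probability tending to one, this also bounds the limit superior of the smallest power. Let $\theta\downarrow1$. Reversing time in the stationary sequence gives the corresponding bound for $x<0$, and $x=0$ follows by continuity.
\end{proof}

\begin{proof}[Proof of Proposition \ref{local_prop}]
For $B>1$ let $f_j(t)=a_je^{b_jt}$ on $[0,B)$, extended with period $B$. In \eqref{pareto} replace $c(i/n,s_j)$ by $f_j(\zeta_j+i/n)$, with $\zeta_j$ independent and uniform on $[0,B)$. This gives independent stationary series. With probability $(1-1/B)^m$ all $\zeta_j<B-1$. Each record is then an increasing affine function of the one in \eqref{pareto}, with slope $e^{\gamma b_j\zeta_j}$. So the size of a station-wise test is at least $(1-1/B)^m$ times its power. Let $B\to\infty$.
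\end{proof}

\begin{proof}[Proof of Theorem \ref{cap_teo}]
\emph{No test does better.} Let $K$ be a chain in $[0,B]\times\cC$. The union of its windows consists of finitely many open intervals. On overlaps, the functions $\log c(t-\zeta,s_j)$ differ by constants that do not depend on $j$. On each interval they can therefore be glued, up to such constants, into one continuous function $\log f(t,s_j)$. Put $f=1$ on the rest of $[0,B+1)$ and extend with period $B+1$. For every $(\zeta,c)\in K$, the function $f(\zeta+\cdot,\cdot)$ is proportional to $c$ on $(0,1)$. This extends to $t=1$ except for finitely many $\zeta$.

In \eqref{pareto} replace $c(i/n,s_j)$ by $f(\zeta+i/n,s_j)$, with $\zeta$ uniform on $[0,B+1)$. The sequence is stationary. For almost every $\zeta$ in the projection of $K$, the conditional law of the record lies in $\cQ_n(c)$ for some $c\in\cC$, once $n/k\ge\max_{\cC}\max c$; the constant of proportionality is absorbed into $F_Z$. So $\alpha$ is at least the smallest power times the length of $K$ divided by $B+1$. The smallest power is thus at most $\alpha(B+1)/\ell(B)$. Let $B\to\infty$.

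\emph{A test attaining the bound.} For $t,v\in[0,1]$, let $k\hat C_j(t,v)$ be the number of $i\le nt$ for which $X_i(s_j)$ is among the $\lfloor kv\rfloor$ largest of all observations. Call a record $\eta$-close to $c$ if
\[
\max_j\sup_{t,v}\Big|\hat C_j(t,v)-v\int_0^tc(y,s_j)\,dy\Big|\le\eta .
\]
Under $\cQ_n(c)$, the number of exceedances of $U_Z\{n/(kv)\}$ at station $j$ up to day $nt$ has mean $kv\int_0^tc(y,s_j)\,dy+o(k)$ and variance $O(k)$, uniformly over $c\in\cC$. The set of all exceedances of this level and the set of the $\lfloor kv\rfloor$ largest observations are nested, and differ by $o_P(k)$ elements. By monotonicity in $t$ and $v$, the record is $\eta$-close to $c$ with probability tending to one, uniformly, for each $\eta>0$.

We claim that for each $\vartheta>\capa(\cC)$ there is $\eta>0$ such that, for large $n$, a stationary record is $\eta$-close to some $c\in\cC$ with probability at most $\vartheta$. Rejecting on this event with probability $\min(1,\alpha/\vartheta)$, and letting $\vartheta\downarrow\capa(\cC)$, then proves the limit.

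Suppose the claim fails. Along a subsequence there are $\eta_n\to0$ and stationary laws for which the probability exceeds $\vartheta$. Attach independent tie-breaking variables to the observations, and fix an integer $B$. By taking expectations, there is a realization in which at least $\vartheta nB$ of the windows $\{a+1,\ldots,a+n\}$, $0\le a<nB$, are $\eta_n$-close to some $c_a\in\cC$. Along a further subsequence, the sets of pairs $(a/n,c_a)$ converge in the Hausdorff metric to a compact $K\subset[0,B]\times\cC$. Every neighbourhood of the projection of $K$ eventually contains the corresponding intervals $[a/n,(a+1)/n]$. So the projection has measure at least $\vartheta B$.

We check that $K$ is a chain. Let $(\zeta,c)$ and $(\zeta',c')$ in $K$ have non-empty overlap $O$, and consider windows converging to them. Put $\mu=\sum_j\int_Oc(t-\zeta,s_j)\,dt$, define $\mu'$ likewise, and fix $0<y<\min(\mu,\mu')$. Of the $\lfloor ky/\mu\rfloor$ largest observations in the first window, $ky+o(k)$ fall in the common part of the windows, and they are the largest observations there. The same is true of the $\lfloor ky/\mu'\rfloor$ largest in the second window. These two subsets of the common part are nested, so they differ by $o(k)$ elements. Counting their elements at station $j$ in an interval $O'\subset O$ gives
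\[
\frac1\mu\int_{O'}c(t-\zeta,s_j)\,dt=\frac1{\mu'}\int_{O'}c'(t-\zeta',s_j)\,dt .
\]
Hence the two patterns agree. It follows that $\ell(B)\ge\vartheta B$ for every integer $B$, which contradicts $\vartheta>\capa(\cC)$.

\emph{A single function.} If $c(t,s_j)=a_je^{bt}$, then $[0,B]\times\{c\}$ is a chain and the capacity is one. Conversely, suppose $\capa(\{c\})>0$. Some chain then has positive length. By Steinhaus's theorem, the differences of its starting points fill a neighbourhood of zero. For all small $\zeta>0$, the increment $\log c(t+\zeta,s_j)-\log c(t,s_j)$ therefore depends on neither $t$ nor $j$. It is continuous and additive in $\zeta$, hence equal to $b\zeta$ for some $b$. So $c(t,s_j)=a_je^{bt}$.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Arellano, M. (1987). Computing robust standard errors for within-groups estimators. \emph{Oxford Bull. Econ. Statist.} 49, 431--434.
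\item Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27, 1115--1122.
\item B\"ucher, A. and Jennessen, T. (2024). Statistics for heteroscedastic time series extremes. \emph{Bernoulli} 30, 46--71.
\item Cohn, T. A. and Lins, H. F. (2005). Nature's style: naturally trendy. \emph{Geophys. Res. Lett.} 32, L23402.
\item Conley, T. G. (1999). GMM estimation with cross sectional dependence. \emph{J. Econometrics} 92, 1--45.
\item de Haan, L., Klein Tank, A. and Neves, C. (2015). On tail trend detection: modeling relative risk. \emph{Extremes} 18, 141--178.
\item Einmahl, J. H. J., de Haan, L. and Zhou, C. (2016). Statistics of heteroscedastic extremes. \emph{J. R. Statist. Soc.} B 78, 31--51.
\item Einmahl, J. H. J., Ferreira, A., de Haan, L., Neves, C. and Zhou, C. (2022). Spatial dependence and space-time trend in extreme events. \emph{Ann. Statist.} 50, 30--52.
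\item Ferreira, A., Friederichs, P., de Haan, L., Neves, C. and Schlather, M. (2017). Estimating space-time trend and dependence of heavy rainfall. arXiv:1707.04434.
\item Harris, K. D. (2020). A shift test for independence in generic time series. arXiv:2012.06862.
\item Janson, S. (1988). Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs. \emph{Ann. Probab.} 16, 305--312.
\item Lindenstrauss, E. and Weiss, B. (2000). Mean topological dimension. \emph{Israel J. Math.} 115, 1--24.
\item Preinerstorfer, D. and P\"otscher, B. M. (2016). On size and power of heteroskedasticity and autocorrelation robust tests. \emph{Econometric Theory} 32, 261--358.
\item Romano, J. P. and Tirlea, M. A. (2024). Permutation testing for monotone trend. arXiv:2404.06239.
\item Samorodnitsky, G. and Shen, Y. (2013). Is the location of the supremum of a stationary process nearly uniformly distributed? \emph{Ann. Probab.} 41, 3494--3517.
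\end{list}

\end{document}
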